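# Which reference signals admit asymptotic funnel tracking with bounded gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel control with an internal model tracks finite sums of sinusoids asymptotically, without a shrinking funnel and with bounded gain. We determine how far this class of references can be enlarged. We consider linear minimum phase systems with $m$ inputs and outputs, known relative degree $r$, positive definite high-frequency gain and unknown state dimension. The reference is known and bounded together with $r$ derivatives. Let $p$ be the supremum of the number of frequencies in the limits of its time shifts. We show that a finite-dimensional, possibly nonlinear and time-varying, output derivative feedback can track the reference asymptotically for all such systems, with bounded signals and bounded Lipschitz gain, if and only if $p$ is finite. At least $mp$ controller states are necessary, and a funnel controller with $mp+1$ states suffices. The order $mp$ is attained for every compact family of systems, and for the whole class if the reference is a nonzero finite sum of sinusoids.

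## I. Introduction

Since its introduction in [1], funnel control has become a standard way of keeping the tracking error of an unknown system within prescribed time-varying bounds, see the survey [2]. If the error is also to converge to zero, one may let the funnel shrink to zero [3], [4], [5]. This works for very general references [4], [5], but the sensitivity of the feedback then grows without bound. Berger, Hackl and Trenn [6] avoid shrinking funnels by using an internal model. Their reference must solve a linear differential equation $\alpha(\frac{d}{dt})y_{\rm ref}=0$. Their controller has $m\deg\alpha$ states, and one of its gains must exceed a threshold that depends on the system.

In this paper we ask which of these restrictions are necessary. We assign to a reference its *limit order* $p\in\mathbb N_0\cup\{\infty\}$, which counts the frequencies in the limits of its time shifts. No exosystem is assumed. For asymptotic tracking with bounded signals and bounded gain (Definition 1.1), we prove the following.

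- Every controller needs at least $mp$ states, even if it is nonlinear, time-varying and knows the entire reference. This holds already for arbitrarily weak stable linear perturbations of a known system. In particular, no finite-dimensional controller suffices for $y_{\rm ref}(t)=\mathrm e^{\sin t}$.
- If $p<\infty$, then a funnel controller with $mp$ states suffices for any compact family of systems, and one with $mp+1$ states suffices for the whole system class. This includes sinusoids whose frequencies drift ever more slowly but never converge.
- For the bounded references of [6] that do not tend to zero, $mp$ states suffice for the whole class. Thus the gain threshold can be removed without an additional state.

Known functions of time, such as the funnel boundary and signals computed from the reference, are not counted as states.

The necessity of an $m$-fold internal model goes back to Francis and Wonham [7], for linear controllers and a given exosystem. A nonlinear internal model principle is given in [8], and minimal-order nonlinear regulators are studied in [9]. Closest to our lower bound is the work of Bin, Astolfi and Marconi [10]. They exhibit a problem for which no smooth finite-dimensional regulator is robust to small *nonlinear* perturbations. We share their idea that the perturbations call for more steady-state inputs than the regulator can generate. Here the systems remain linear, the controller may depend arbitrarily on time, and the bound is sharp for each reference.

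Zha and Zhang [11] characterize when an unforced finite-dimensional *linear* internal model exists for a time-varying problem. They leave open regulators that remain driven by the vanishing error [11, Rem. 4.2]. Our results include such regulators, and Section V shows that they matter. Time-varying internal models for unknown but constant frequencies are treated in [12]. For a fixed polynomial $\alpha$, gain adaptation with one additional state is classical [13]. To our knowledge, the references that admit tracking with bounded gain have not been characterized before.

We write $D=\frac{d}{dt}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbol $\rightharpoonup$ denotes weak\* convergence in $L^\infty$ on every compact interval.

### A. System class

As in [6], $\Sigma_{m,r}$ is the class of systems

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u(t),y(t)\in\mathbb R^m, \tag{1}$$

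of any state dimension, which have strict relative degree $r$, are minimum phase, and for which $\Gamma=CA^{r-1}B$ is positive definite. Symmetry of $\Gamma$ is not required. Equivalently [14, Lem. 3.5], a linear change of coordinates gives the Byrnes–Isidori form

$$y^{(r)}=\sum_{i=1}^rR_iy^{(i-1)}+S\eta+\Gamma u,\qquad \dot\eta=Q\eta+Py, \tag{2}$$

with $Q$ Hurwitz and $\Gamma$ positive definite.

For each state dimension, the admissible data $(R_1,\dots,R_r,S,P,Q,\Gamma)$ form an open set. The systems whose data lie in a given compact subset form a *compact family*. The class $\Sigma_{m,r}$ is a countable union of compact families.

### B. Control objective

Fix $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, and put $e=y-y_{\rm ref}$ and $\mathbf e=(e,\dot e,\dots,e^{(r-1)})$. A *controller of order $q$* is a system

$$\dot\xi=F(t,\xi,\mathbf e),\qquad u=G(t,\xi,\mathbf e),\qquad \xi(0)=\xi^0\in\mathbb R^q, \tag{3}$$

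where $F,G$ are arbitrary maps on a subset of $\mathbb R_{\ge0}\times\mathbb R^q\times\mathbb R^{rm}$. This is the controller class of [6]. Through its dependence on $t$, a controller may use all past and future values of the reference. Solutions are locally absolutely continuous and satisfy the equations almost everywhere.

**Definition 1.1.** A solution of (1), (3) on $\mathbb R_{\ge0}$ *tracks with bounded gain* if $x,\xi,u$ are bounded, $e(t)\to0$, and there is $L\ge1$ with the following property. For almost all $t\ge L$, and with $w(t)=(\xi(t),\mathbf e(t))$,

$$\|(F,G)(t,w')-(F,G)(t,w(t))\|\le L\|w'-w(t)\| \tag{5}$$

whenever $(t,w')$ is in the domain and $\|w'-w(t)\|\le1/L$.

Condition (5) bounds the sensitivity to small errors in the measurement and in the controller state. The constant may depend on the system and on the solution. For bounded references, the controller of [6] satisfies (5). Since $e\in W^{r,\infty}$ in Definition 1.1, repeated use of Barbălat's lemma gives $\mathbf e(t)\to0$.

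The transient requirement is that of [6]. Let $\Phi$ be the set of $\varphi\in C^1(\mathbb R_{\ge0},\mathbb R)$ such that $\varphi,\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. Fix $\varphi_1,\dots,\varphi_r\in\Phi$ and constants $k_1,\dots,k_{r-1}$ with

**(K1)** $k_i>\|\dot\varphi_i/\varphi_i\|_\infty+\|\varphi_i/\varphi_{i+1}\|_\infty$ for $i=1,\dots,r-1$.

Define

$$e_1=e,\qquad e_{i+1}=\dot e_i+k_ie_i,\quad i=1,\dots,r-1. \tag{4}$$

Then $(e_1,\dots,e_r)$ is an invertible linear function of $\mathbf e$. We admit all initial states with

**(K2)** $\varphi_i(0)\|e_i(0)\|<1$ for $i=1,\dots,r$.

Every system has such initial states. By [6, Lem. 4.1], if (K1) and (K2) hold and $\varphi_r\|e_r\|<1$ on $\mathbb R_{\ge0}$, then $\sup_t\varphi_i(t)\|e_i(t)\|<1$ for all $i<r$.

**Definition 1.2.** A controller *serves* a set of systems if, for each system in the set and each initial state satisfying (K2), the closed loop has a solution which tracks with bounded gain and satisfies $\sup_t\varphi_1(t)\|e(t)\|<1$.

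### C. Class of reference signals

A *limit signal* is a locally uniform limit $\bar y:\mathbb R\to\mathbb R^m$ of shifts $y_{\rm ref}(t_j+\cdot)$ with $t_j\to\infty$. By the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence that produces a limit signal. Along it, the derivatives of order below $r$ converge locally uniformly, and $y_{\rm ref}^{(r)}(t_j+\cdot)\rightharpoonup\bar y^{(r)}$.

The *order* of a bounded continuous function $\bar y$ on $\mathbb R$ is the least degree of a nonzero real polynomial $\alpha$ with $\alpha(D)\bar y=0$ in the sense of distributions. It is $\infty$ if there is no such polynomial. By boundedness, $\bar y$ has finite order $d$ exactly when it is a trigonometric polynomial

$$\bar y(t)=\sum_{l=1}^d a_l\,\mathrm e^{\mathrm i\omega_lt},\qquad a_l\in\mathbb C^m\setminus\{0\},\quad \omega_l\in\mathbb R\text{ distinct}. \tag{6}$$

A nonzero constant has order one and a sinusoid has order two.

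**Definition 1.3.** The *limit order* $p$ of $y_{\rm ref}$ is the supremum of the orders of its limit signals.

The references in [6] form the classes $\mathcal R(\alpha)=\{y\mid\alpha(D)y=0\}$, with $\alpha$ monic. A bounded element of $\mathcal R(\alpha)$ is a trigonometric polynomial plus an exponentially decaying term. Its limit order is the order of that trigonometric polynomial, so $p\le\deg\alpha$. In general, different limit signals may have different frequencies, and these frequencies need not have a common bound.

## II. Internal models

Let $p<\infty$. The input which makes (2) follow the reference from a suitable initial state is

$$u^*=\Gamma^{-1}\Big(y_{\rm ref}^{(r)}-\sum_{i=1}^rR_iy_{\rm ref}^{(i-1)}-S\eta^*\Big),\qquad \dot\eta^*=Q\eta^*+Py_{\rm ref},\quad\eta^*(0)=0. \tag{7}$$

We construct $p$ scalar signals which, in every limit, span the components of $u^*$ for all systems at once. If $p=0$, then $u^*(t_j+\cdot)\rightharpoonup0$, and these signals and all terms containing them are omitted.

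*Step 1.* Put $g_0=(D+1)^ry_{\rm ref}$, solve $\dot g_i=-g_i+g_{i-1}$ with $g_i(0)=0$ for $i=1,\dots,p$, and set $\Psi=(g_1,\dots,g_p)$. This $\mathbb R^{mp}$-valued function is bounded and Lipschitz. Extend it by zero to $t<0$.

For bounded $f$ on $\mathbb R$ let $(Zf)(t)=\int_0^\infty \mathrm e^{-s}f(t-s)\,ds$, so that $(D+1)Zf=f$. If $y_{\rm ref}(t_j+\cdot)\to\bar y$, then locally uniformly

$$\Psi(t_j+\cdot)\to\bar\Psi=(Z\bar g,\dots,Z^p\bar g),\qquad \bar g=(D+1)^r\bar y .$$

By (6), $\bar\Psi$ is a trigonometric polynomial with at most $p$ terms. Its values therefore lie in a subspace of dimension $p$.

*Step 2.* We follow this subspace with a slowly moving frame. Let

$$\rho_T(t)=\min_{\dim \mathcal W=p}\ \max_{|s-t|\le T}\operatorname{dist}(\Psi(s),\mathcal W).$$

By Step 1, $\rho_T(t)\to0$ as $t\to\infty$ for each fixed $T$. Choose $s_0=0$ and $s_{j+1}=s_j+T_j$, where the nondecreasing sequence $T_j\ge1$ tends to infinity so slowly that $\rho_{T_j}(s_j)\to0$.

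Let the columns of $E_j\in\mathbb R^{mp\times p}$ be an orthonormal basis of a minimizing subspace for $\rho_{T_j}(s_j)$. By the polar decomposition, the bases can be chosen successively so that $O_j=E_j^\top E_{j+1}$ is symmetric and positive semidefinite. Let $E$ be the piecewise linear function with $E(s_j)=E_j$. Then

$$\dot E(t)\to0,\qquad \Psi(t)-E(t)E(t)^\top\Psi(t)\to0 . \tag{8}$$

To see the second limit, let $t\in[s_j,s_{j+1}]$, $a=E_j^\top\Psi(t)$ and $b=E_{j+1}^\top\Psi(t)$. Then $\Psi(t)=E_ja+o(1)=E_{j+1}b+o(1)$. Hence $a=O_jb+o(1)$ and $b=O_ja+o(1)$, so $(I+O_j)(a-b)=o(1)$. As $O_j$ is positive semidefinite, $a-b=o(1)$. Thus $E(t)^\top\Psi(t)=a+o(1)$ and $E(t)a=\Psi(t)+o(1)$.

*Step 3.* Define

$$\psi=\varepsilon_0E^\top\Psi,\qquad \hat\psi=\varepsilon_0E^\top(D+1)\Psi, \tag{9}$$

with $\varepsilon_0>0$ so small that $\|\psi\|_\infty,\|\hat\psi\|_\infty\le1$.

For $m=1$ one may take $E=I$, and then (9) is produced by $p$ causal filters. For $m>1$, Step 2 uses future values of the reference.

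**Lemma 2.1.** *For each compact family $\mathcal P$ there is $\theta_{\mathcal P}$ with the following property. Take $t_j\to\infty$ and a sequence of systems in $\mathcal P$, with inputs $u_j^*$ as in (7). Along a subsequence the system data converge, $\psi(t_j+\cdot)\to\bar\psi$ locally uniformly, and*

$$\hat\psi(t_j+\cdot)\rightharpoonup(D+1)\bar\psi,\qquad u_j^*(t_j+\cdot)\rightharpoonup\Theta^*(D+1)\bar\psi,$$

*where $\bar\psi$ is a trigonometric polynomial, $\Theta^*\in\mathbb R^{m\times p}$ and $\|\Theta^*\|\le\theta_{\mathcal P}$.*

*Proof.* Pass to a subsequence along which the data converge, $E(t_j)\to\bar E$, and the reference has a limit signal (6) with $d\le p$. By (8), the assertions on $\psi$ and $\hat\psi$ hold with $\bar\psi=\varepsilon_0\bar E^\top\bar\Psi$, and moreover $\bar\Psi=\varepsilon_0^{-1}\bar E\bar\psi$.

Since $\mathrm e^{Qt}$ decays exponentially, uniformly on $\mathcal P$, we have

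$$u_j^*(t_j+\cdot)\rightharpoonup\bar u,\qquad \bar u(t)=\sum_lH(\mathrm i\omega_l)a_l\mathrm e^{\mathrm i\omega_lt},$$

where $H(s)=\Gamma^{-1}\big(s^rI-\sum_iR_is^{i-1}-S(sI-Q)^{-1}P\big)$ is formed with the limit data. The function $h(z)=z^rH(1/z-1)$ equals a matrix polynomial minus

$$z^{r+1}\Gamma^{-1}S\big((1-z)I-zQ\big)^{-1}P .$$

The inverse exists on the disc $|z-\frac12|\le\frac12$, because $\operatorname{Re}(1/z-1)\ge0$ there for $z\neq0$. By compactness, the functions $h$ of all systems in $\mathcal P$ are holomorphic and uniformly bounded near a slightly larger concentric closed disc $\Delta$.

The points $z_l=1/(1+\mathrm i\omega_l)$ lie on the circle $|z-\frac12|=\frac12$. With $\beta(z)=\prod_l(z-z_l)$, the polynomial of degree below $d$ that interpolates $h$ at these points is given by Hermite's formula,

$$\sum_{i=0}^{p-1}h_iz^i=\frac1{2\pi\mathrm i}\oint_{\partial\Delta}\frac{\beta(w)-\beta(z)}{w-z}\,\frac{h(w)}{\beta(w)}\,dw .$$

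Its coefficients are real by conjugation symmetry. They are bounded by a constant depending only on $\mathcal P$ and $p$, since the $z_l$ have a fixed distance from $\partial\Delta$. As $Z$ multiplies $\mathrm e^{\mathrm i\omega_lt}$ by $z_l$, we obtain

$$\bar u=\sum_{i=0}^{p-1}h_iZ^i\bar g=[h_0,\dots,h_{p-1}](D+1)\bar\Psi .$$

Take $\Theta^*=\varepsilon_0^{-1}[h_0,\dots,h_{p-1}]\bar E$. ∎

The bound $\theta_{\mathcal P}$ remains valid when frequencies collide or tend to infinity and when amplitudes vanish. The matrix $\Theta^*$ need not be unique.

## III. Controller design

With $e_r$ from (4) and $\operatorname{sat}(a)=a/\max\{1,\|a\|\}$, we use the control law

$$\boxed{\begin{aligned}
k&=\frac{\kappa^2}{1-\varphi_r^2\|e_r\|^2},\qquad \sigma=(\|\Theta\|-\kappa)_+,\\
\dot\Theta&=-\Pi\big(\operatorname{sat}(e_r)\psi^\top\big)-\sigma\Theta,\qquad \Theta(0)=0\in\mathbb R^{m\times p},\\
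u&=\Theta\hat\psi+\dot\Theta\psi-ke_r+v .
\end{aligned}} \tag{10}$$

In the last line, $\dot\Theta$ stands for the right-hand side of the line above. There are three versions.

**(C1)** Use (9), $\Pi=\mathrm{id}$, $v=0$ and a constant $\kappa\ge1$. The order is $mp$.

**(C2)** Use (9), $\Pi=\mathrm{id}$, $v=0$ and

$$\dot\kappa=\min\{1,(\|e_r\|-\delta(t))_+\},\qquad\kappa(0)=1,$$

where $\delta$ is positive and tends to zero. The order is $mp+1$.

**(C3)** Suppose that $y_{\rm ref}\in\mathcal R(\alpha)$ and $p\ge1$. Let $\psi$ list $\cos\omega t$ and $\sin\omega t$ for the positive frequencies $\omega$ of the reference, and the constant $1$ if zero is a frequency. Put $\hat\psi=(D+1)\psi$, and scale both by a common factor so that their norms are at most one. Let $\Pi$ replace the $(1,1)$ entry of a matrix by zero, and let $I_{11}\in\mathbb R^{m\times p}$ have a one in that position and zeros elsewhere. Set

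$$v=\kappa\sin(\kappa)\,I_{11}\hat\psi,\qquad \dot\kappa=\mathrm e^{-\kappa}\min\{1,\|e_r\|\},\qquad\kappa(0)=1 .$$

Since $\Theta_{11}\equiv0$, the order is $mp$. The state $\kappa$ is both the gain and one coordinate of the internal model.

The gain $k$ is that of [6] with $k_r=\kappa^2$, and the other ingredients come from adaptive control. Adaptive feedforward is a known realization of an internal model [15], and a reference of low order is known to reduce the number of parameters required [16]. The term $\dot\Theta\psi$ follows [17], the leakage $\sigma$ follows [18], and the dead zone is that of $\lambda$-tracking [19]. The sweep $\kappa\sin\kappa$ is modelled on [20].

## IV. Funnel control – main results

We begin with three lemmas. A *run* is a solution of (2), (10) on an interval $[0,t_{\max})$ with $\varphi_r\|e_r\|<1$, in which $\kappa$ is any Lipschitz function and $v$ is any measurable function with

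$$\kappa\ge1,\qquad0\le\dot\kappa\le1,\qquad\|v\|\le\kappa .$$

Solutions under (C1)–(C3) are runs. With $\zeta=(e_1,\dots,e_{r-1},\eta-\eta^*)$, equations (2), (4) and (7) give

$$\dot\zeta=A_1\zeta+A_2e_r,\qquad \Gamma^{-1}\dot e_r=A_3\zeta+A_4e_r+u-u^* . \tag{11}$$

The matrices $A_i$ depend continuously on the system data. The matrix $A_1$ is Hurwitz, since its eigenvalues are $-k_1,\dots,-k_{r-1}$ and those of $Q$.

In the lemmas, $\mathcal P$ is a fixed compact family. Choose $\gamma>0$ such that $a^\top\Gamma a\ge\gamma\|a\|^2$ and $a^\top\Gamma^{-1}a\ge\gamma\|a\|^2$ throughout $\mathcal P$.

**Lemma 4.1.** *There is $c\ge1$ such that every run of every system in $\mathcal P$ has the following properties.*

*(a) $\|\Theta\|\le\kappa+1$.*

*(b) If $\kappa$ is bounded, then $x,u,k$ are bounded and $\sup_t\varphi_r\|e_r\|<1$.*

*(c) If $t_{\max}=\infty$, then for all sufficiently large $t$,*

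$$\|\zeta(t)\|\le c,\qquad\kappa(t)\|e_r(t)\|\le c . \tag{12}$$

*Proof.* We have $\frac12D\|\Theta\|^2\le\|\Theta\|(1-\sigma\|\Theta\|)$, which is negative if $\|\Theta\|\ge\kappa+1$. Since $\kappa$ is nondecreasing, (a) follows. Consequently $\|\dot\Theta\|\le3\kappa$ and $\|u+ke_r\|\le6\kappa$. As $u^*$ is bounded uniformly on $\mathcal P$, there is $c_1$, independent of the run, with

$$\tfrac12D\|e_r\|^2\le-\gamma k\|e_r\|^2+c_1\big(\kappa+\|\zeta\|+\|e_r\|\big)\|e_r\| . \tag{13}$$

The function $1/\varphi_r$ is bounded outside every neighbourhood of $t=0$. Hence $e_r$ is bounded, and so are $\zeta$ and $x$.

If $\kappa$ is bounded, then $w=\varphi_r^2\|e_r\|^2$ satisfies $\dot w\le c_2-2\gamma w/(1-w)$ for some $c_2>0$. Thus $w\le\max\{w(0),c_2/(c_2+2\gamma)\}<1$, which gives (b).

For (c), let $\lambda=\sup_{t\ge1}1/\varphi_r(t)$. Then $\|e_r\|\le\lambda$ for $t\ge1$, so by (11) $\|\zeta\|$ is eventually below a constant independent of the run. The last term in (13) is therefore eventually at most $c_3\kappa\|e_r\|$, with $c_3$ independent of the run. Now $w=\kappa^2\|e_r\|^2$ eventually satisfies

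$$\tfrac12\dot w\le\kappa^2\sqrt w\,\big(\lambda+c_3-\gamma\sqrt w\big).$$

Hence $\sqrt w\le(\lambda+c_3+1)/\gamma$ for large $t$. ∎

Whenever (12) holds and $\kappa\ge c\max\{1,2\|\varphi_r\|_\infty\}$, we have

$$\operatorname{sat}(e_r)=e_r,\qquad k=\kappa^2+\nu,\qquad0\le\nu\le\nu_0:=2c^2\|\varphi_r\|_\infty^2 . \tag{14}$$

This leads to the following equations, in which $\Theta^*$ is constant and $\tilde\Theta=\Theta-\Theta^*$:

$$\begin{aligned}
\dot\zeta&=A_1\zeta+A_2e_r,\qquad \dot\Theta=-\Pi(e_r\psi^\top)-\sigma\Theta,\\
\Gamma^{-1}\dot e_r&=A_3\zeta+A_4e_r+(D+1)(\tilde\Theta\psi)-(\kappa^2+\nu)e_r+d .
\end{aligned} \tag{15}$$

Let $\Lambda>0$ solve $A_1^\top\Lambda+\Lambda A_1=-2I$, and put

$$\chi=\Gamma^{-1}e_r-\tilde\Theta\psi,\qquad U=\|e_r\|^2+\|\zeta\|^2+\|\chi\|^2+\sigma^2 .$$

**Lemma 4.2.** *There are $\varrho>0$ and $\kappa_0\ge c\max\{1,2\|\varphi_r\|_\infty\}$ with the following property. Let (15) hold on an interval for a system in $\mathcal P$, with any Lipschitz $\psi$, bounded $d$, $0\le\nu\le\nu_0$, and nondecreasing Lipschitz $\kappa\ge\max\{\kappa_0,\|\Theta^*\|\}$. Suppose that $\Pi\tilde\Theta=\tilde\Theta$. Then*

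$$V=\frac{\|\tilde\Theta\|^2}2+\frac{\|\chi\|^2}{2\kappa^2}+\varrho\,\zeta^\top\Lambda\zeta\qquad\text{satisfies}\qquad \dot V\le-\frac U{2\kappa^2}+\|d\|^2 . \tag{16}$$

*Proof.* If $\sigma>0$, then $\operatorname{tr}(\tilde\Theta^\top\Theta)\ge\|\Theta\|(\|\Theta\|-\kappa)\ge\sigma$. Since $\Pi$ is an orthogonal projection,

$$\tfrac12D\|\tilde\Theta\|^2\le-e_r^\top\tilde\Theta\psi-\sigma^2\le-\gamma\|e_r\|^2+\chi^\top e_r-\sigma^2 .$$

Next, $\dot\chi=-\chi-\kappa^2e_r+f+d$ with $f=A_3\zeta+(A_4+\Gamma^{-1}-\nu I)e_r$. As $\dot\kappa\ge0$,

$$D\frac{\|\chi\|^2}{2\kappa^2}\le-\frac{\|\chi\|^2}{2\kappa^2}-\chi^\top e_r+\frac{\|f\|^2+\|d\|^2}{\kappa^2}.$$

There is $c_4>0$, uniform on $\mathcal P$, such that $\|f\|^2\le c_4(\|\zeta\|^2+\|e_r\|^2)$ and $D(\zeta^\top\Lambda\zeta)\le-\|\zeta\|^2+c_4\|e_r\|^2$. Take $\varrho=\gamma/(2c_4)$ and add the three estimates. The terms $\chi^\top e_r$ cancel, and (16) follows once $(c_4+\frac12)/\kappa_0^2\le\min\{\varrho,\gamma/2\}$. ∎

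For a general reference there is no constant ideal parameter and no persistent excitation, so (16) alone does not exclude recurring bursts of the error. The next lemma excludes them.

**Lemma 4.3.** *Let $\psi,\hat\psi$ be as in (9), $\Pi=\mathrm{id}$ and $v=0$. Put $\kappa_{\mathcal P}=\max\{\kappa_0,\theta_{\mathcal P}\}$. There is a function $\delta_{\mathcal P}$ tending to zero such that every run on $\mathbb R_{\ge0}$ of a system in $\mathcal P$, in which $\kappa(t)\ge\kappa_{\mathcal P}$ for some $t$, satisfies $\|e_r(t)\|\le\delta_{\mathcal P}(t)$ for all sufficiently large $t$.*

*Proof.* Let $\delta_{\mathcal P}(t)$ be the supremum of $\|e_r(t)\|$ over all runs on $\mathbb R_{\ge0}$ of systems in $\mathcal P$ that satisfy (12) and $\kappa\ge\kappa_{\mathcal P}$ on $[t/2,t]$, with $\sup\emptyset=0$. By Lemma 4.1(c), it suffices to prove $\delta_{\mathcal P}(t)\to0$. Suppose instead that there are $t_j\to\infty$ and corresponding runs with $\|e_r(t_j)\|\ge\varepsilon>0$.

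*Step 1: We pass to a limit.* By (12) and monotonicity, $\kappa\le c/\varepsilon$ on $[t_j/2,t_j]$. By (11), (14) and Lemma 4.1(a), the functions $\zeta,e_r,\Theta,\kappa$ are bounded and Lipschitz on these intervals, uniformly in $j$.

Shift $t_j$ to zero. Along a subsequence, these functions converge locally uniformly on $(-\infty,0]$, the functions $\nu$ converge weak\*, and the conclusions of Lemma 2.1 hold. By (10), $\dot\Theta$ also converges locally uniformly. Each product in (10) and (11) has at most one factor that converges only weak\*, so we may pass to the limit in the integrated equations.

Keeping the notation, we obtain a bounded Lipschitz solution of (15) on $(-\infty,0]$ with $\psi=\bar\psi$, $d=0$, $\kappa\ge\max\{\kappa_0,\|\Theta^*\|\}$ and $\|e_r(0)\|\ge\varepsilon$.

*Step 2: We study this solution as $t\to-\infty$.* Since $V$ and $\kappa$ are bounded, (16) shows that $U$ is integrable. As $U$ is Lipschitz, $U(t)\to0$ for $t\to-\infty$. Hence $\tilde\Theta\bar\psi\to0$ and $\dot\Theta\to0$ as well.

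The trigonometric polynomial $\bar\psi$ is almost periodic. So there are $\tau_j\to-\infty$ with $\bar\psi(\tau_j+\cdot)\to\bar\psi$, and we may assume $\Theta(\tau_j)\to\Theta^-$. For every $t\in\mathbb R$,

$$(\Theta^--\Theta^*)\bar\psi(t)=\lim_{j\to\infty}\tilde\Theta(\tau_j+t)\bar\psi(\tau_j+t)=0 .$$

Moreover $\|\Theta^-\|\le\inf\kappa$, because $\sigma(\tau_j)\to0$ and $\kappa$ is nondecreasing.

*Step 3: We change the ideal parameter.* By Step 2, replacing $\Theta^*$ by $\Theta^-$ changes neither (15) nor $\chi$, and Lemma 4.2 still applies. The new function $V$ is nonnegative and nonincreasing, and $V(\tau_j)\to0$. Hence $V(0)=0$. This gives $\Theta(0)=\Theta^-$ and $\chi(0)=0$, so $e_r(0)=0$, a contradiction. ∎

We can now prove the upper bounds.

**Theorem 4.4.** *Let $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ have limit order $p<\infty$, and let (K1) hold.*

*(i) For every compact family $\mathcal P$, the controller (C1) serves $\mathcal P$ whenever $\kappa\ge\kappa_{\mathcal P}$.*

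*(ii) There is a function $\delta$, depending only on the reference and the design parameters, such that (C2) serves $\Sigma_{m,r}$.*

*(iii) If $y_{\rm ref}\in\mathcal R(\alpha)$ for some $\alpha$ and $p\ge1$, then (C3) serves $\Sigma_{m,r}$.*

*Proof.* *Step 1: We show global existence.* On the set where $\varphi_r\|e_r\|<1$, the closed-loop vector field is measurable in $t$, locally bounded, and locally Lipschitz in the state. Hence there is a unique maximal solution, and it is a run. If $t_{\max}<\infty$, then $\kappa$ is bounded. By Lemma 4.1, the graph of the solution then lies in a compact subset of the domain, contradicting maximality.

*Step 2: We reduce the claims to two properties.* Suppose that $\kappa$ is bounded and $e_r(t)\to0$. By Lemma 4.1, all signals are bounded and $\sup_t\varphi_r\|e_r\|<1$. The funnel condition for $e$ follows from [6, Lem. 4.1], and (4) gives $e(t)\to0$. Since $\varphi_r,\psi,\hat\psi$ are bounded, the controller maps are uniformly Lipschitz on a tube of fixed radius around the solution. Thus (5) holds.

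It therefore suffices to prove that $\kappa$ is bounded and $e_r(t)\to0$. For (i), this is Lemma 4.3.

*Step 3: We prove (ii).* Write $\Sigma_{m,r}=\bigcup_{i\ge1}\mathcal P_i$ with compact families $\mathcal P_i$. Choose increasing times $\tau_j\to\infty$ such that $\delta_{\mathcal P_i}(t)\le1/j$ for $i\le j$ and $t\ge\tau_j$. Put $\delta=1$ on $[0,\tau_1)$ and $\delta=1/j$ on $[\tau_j,\tau_{j+1})$. For each $i$, we then have $\delta\ge\delta_{\mathcal P_i}$ eventually. The choice is not circular, since the definition of a run does not involve $\delta$.

If $\kappa$ were unbounded, Lemma 4.3 would give $\dot\kappa=0$ for all large $t$, which is absurd. So $\kappa$ is bounded, $\dot\kappa$ is integrable, and $e_r$ is Lipschitz by (11). If $e_r$ did not tend to zero, then $\dot\kappa$ would exceed a positive constant on infinitely many disjoint intervals of equal length. Hence $e_r(t)\to0$.

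*Step 4: We prepare the proof of (iii).* If $\kappa$ is bounded, then $e_r(t)\to0$ as in Step 3. Suppose that $\kappa(t)\to\infty$.

Here $\dot\psi=J\psi$ with $J$ skew-symmetric, so $\hat\psi=(I+J)\psi$ with $I+J$ invertible. By (7), $u^*=\Theta^\circ\hat\psi-d_0$ for a constant matrix $\Theta^\circ$, where $\|d_0(t)\|\le c_0\mathrm e^{-\lambda t}$ for some $c_0,\lambda>0$. Put

$$\Theta^*=\Pi\Theta^\circ,\qquad\mu=\kappa\sin\kappa-\Theta^\circ_{11}.$$

For large $t$, relations (12), (14), (15) and (16) hold with $d=\mu I_{11}\hat\psi+d_0$. Since $\kappa\to\infty$, the function $\mu$ changes sign infinitely often. We show that this is impossible.

We first make the Lyapunov function strict by a standard device, cf. [21]. Let

$$K(t)=\int_0^\infty\mathrm e^{-s}\psi(t+s)\psi(t+s)^\top ds=\mathrm e^{Jt}K(0)\mathrm e^{-Jt}.$$

The components of $\psi$ are linearly independent, so $bI\le K\le I$ for some $b>0$. Also $\dot K=K-\psi\psi^\top$. Below, $C$ denotes constants that may depend on the solution but not on time or on the number $a$. Since $\tilde\Theta\psi=\Gamma^{-1}e_r-\chi$ and $\|\dot\Theta\|\le\|e_r\|+2\kappa\sigma$, the function $Y=\operatorname{tr}(\tilde\Theta K\tilde\Theta^\top)$ satisfies

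$$\dot Y\ge b\|\tilde\Theta\|^2-\|\tilde\Theta\psi\|^2-2\|\tilde\Theta\|\|\dot\Theta\|\ge\tfrac b2\|\tilde\Theta\|^2-C\kappa^2U .$$

Take a large $a\in\frac\pi2+2\pi\mathbb N$, and consider the time interval on which $a\le\kappa\le a+\pi$. There, define

$$W=V-a^{-5}Y+W_0,\qquad W_0=2c_0^2\lambda^{-1}\mathrm e^{-2\lambda t}.$$

For large $a$ we have $V/2\le W\le\frac12\|\tilde\Theta\|^2+CU+W_0$, and $W\le Ca^2$ by Lemma 4.1. Using $\|d\|^2\le2\mu^2+\lambda W_0$, we obtain

$$\dot W\le-\Big(\frac1{2\kappa^2}-\frac{C\kappa^2}{a^5}\Big)U-\frac b{2a^5}\|\tilde\Theta\|^2-\lambda W_0+2\mu^2\le-a^{-6}W+2\mu^2$$

for large $a$. Furthermore, $\|e_r\|\le\|\Gamma\|(\|\chi\|+\|\tilde\Theta\|)\le Ca\sqrt W$. Hence, for large $a$,

$$|\dot\mu|\le(1+\kappa)\mathrm e^{-\kappa}\|e_r\|\le\mathrm e^{-a/2}\sqrt W .$$

*Step 5: We show that $\mu$ cannot reach zero.* Choose $t_0$ with $\kappa(t_0)=a$. For large $a$ we have $\mu(t_0)\ge1$, whereas $\mu<0$ when $\kappa=a+\pi$. Let $t_1$ be the first zero of $\mu$ after $t_0$. On $[t_0,t_1)$, the quotient $X=W/\mu^2$ satisfies

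$$\dot X\le-a^{-6}X+2+2\mathrm e^{-a/2}X^{3/2}.$$

For large $a$, the right-hand side is negative at $X=a^7$, and $X(t_0)\le Ca^2<a^7$. Hence $X\le a^7$ on $[t_0,t_1)$, so that $|\dot\mu|\le\mathrm e^{-a/2}a^{7/2}\mu\le\mu$. This gives $\mu(t_1)\ge\mathrm e^{t_0-t_1}\mu(t_0)>0$, a contradiction. ∎

We turn to the lower bound. Given $(A,B,C)\in\Sigma_{m,r}$, $b\in\mathbb R^m$ and $M\in\mathbb R^{m\times N}$, consider

$$\begin{aligned}
\dot x&=Ax+B(u-Mz),&y&=Cx,\\
\dot z_1&=-z_1+b^\top y,&\dot z_i&=-z_i+z_{i-1},\quad i=2,\dots,N .
\end{aligned} \tag{17}$$

Appending $z$ to $\eta$ in (2) shows that these systems belong to $\Sigma_{m,r}$. For each $\varepsilon>0$, those with $\|M\|\le\varepsilon$ lie in a compact family.

**Theorem 4.5.** *Let $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ have limit order $p\le\infty$, and let $N$ be an integer with $1\le N\le p$. There is $b\in\mathbb R^m$ such that the following holds for every $(A,B,C)\in\Sigma_{m,r}$ and every controller (3) of order $q$.*

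*The set $\mathcal M$ of those $M$ for which (17), (3) has a solution that tracks with bounded gain, from any initial state, has Hausdorff dimension at most $q$. In particular, if $q<mN$, then for almost every $M$ there is no such solution.*

*Proof.* *Step 1: We find $N$ independent signals.* Choose $t_j\to\infty$ producing a limit signal $\bar y$ of order at least $N$. There is $b$ such that $b^\top\bar y$ has order at least $N$. Indeed, if a component of $\bar y$ has infinite order, select that component. Otherwise $\bar y$ has the form (6), and we take $b$ with $b^\top a_l\ne0$ for all $l$.

The components of $f=(Zb^\top\bar y,\dots,Z^Nb^\top\bar y)$ are linearly independent on $\mathbb R$. Otherwise, applying $(D+1)^N$ to a linear relation would give a nonzero polynomial of degree below $N$ that annihilates $b^\top\bar y$. They are therefore independent on a compact interval. After shifting all $t_j$ by a constant, this interval is $[0,T]$. Thus there is $c_0>0$ with

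$$\max_{0\le\tau\le T}\Big\|M\int_0^\tau f(s)\,ds\Big\|\ge c_0\|M\|\qquad\text{for all }M . \tag{18}$$

*Step 2: We show that the input determines $M$.* Consider a solution for the parameter $M$ that tracks with bounded gain. Let $u^*,\eta^*$ be as in (7) for the unperturbed system. Then

$$\Gamma(u-u^*-Mz)=e^{(r)}-\sum_{i=1}^rR_ie^{(i-1)}-S(\eta-\eta^*).$$

Since $\mathbf e\to0$, we have $\eta-\eta^*\to0$, and $z(t_j+\cdot)\to f$ locally uniformly. Integration gives

$$\int_0^\tau(u-u^*)(t_j+s)\,ds\to M\int_0^\tau f(s)\,ds,\qquad0\le\tau\le T . \tag{19}$$

*Step 3: We show that the controller state determines $M$.* For $L\in\mathbb N$, let $\mathcal M_L$ be the set of $M$ having a solution as in Definition 1.1 with constant $L$ and $\|\xi\|_\infty\le L$. Then $\mathcal M=\bigcup_L\mathcal M_L$. Fix $L$, and fix one such solution for each $M\in\mathcal M_L$.

Let $M,M'\in\mathcal M_L$, mark the signals of the second solution by a prime, and suppose that

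$$\rho:=\liminf_{j\to\infty}\|\xi(t_j)-\xi'(t_j)\|<\mathrm e^{-LT}/L .$$

Pass to a subsequence attaining this lower limit, and put $\varepsilon_j=\sup_{t\ge t_j}\|\mathbf e(t)-\mathbf e'(t)\|$, which tends to zero. For large $j$ and $t\ge t_j$, as long as $\|\xi-\xi'\|+\varepsilon_j\le1/L$, condition (5) bounds both $\|\dot\xi-\dot\xi'\|$ and $\|u-u'\|$ by $L(\|\xi-\xi'\|+\varepsilon_j)$. Gronwall's inequality then gives, for large $j$,

$$\|\xi-\xi'\|+\varepsilon_j\le(\rho+o(1))\,\mathrm e^{LT}<1/L$$

on the whole interval $[t_j,t_j+T]$. Subtracting the two relations (19) and using (18), we find

$$\|M-M'\|\le C_L\,\rho,\qquad C_L=LT\mathrm e^{LT}/c_0 . \tag{20}$$

*Step 4: We count.* For $0<\varepsilon<\mathrm e^{-LT}/L$, cover the ball of radius $L$ in $\mathbb R^q$ by $n_\varepsilon=O(\varepsilon^{-q})$ sets of diameter at most $\varepsilon$. Among any $n_\varepsilon+1$ elements of $\mathcal M_L$, there are two whose controller states at time $t_j$ lie in a common set for infinitely many $j$. By (20), their distance is at most $C_L\varepsilon$.

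Hence $\mathcal M_L$ is covered by at most $n_\varepsilon$ closed balls of radius $C_L\varepsilon$. Its Hausdorff dimension is at most $q$, and the same holds for the countable union $\mathcal M$. ∎

Theorems 4.4 and 4.5 together give the characterization.

**Corollary 4.6.** *Let $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ have limit order $p$, and let (K1) hold. A controller of finite order that serves $\Sigma_{m,r}$ exists if and only if $p<\infty$. In this case:*

*(i) the least $q$ such that every compact family is served by some controller of order $q$ is $mp$;*

*(ii) the least order of a controller that serves $\Sigma_{m,r}$ is $mp$ or $mp+1$;*

*(iii) the latter order is $mp$ if $y_{\rm ref}\in\mathcal R(\alpha)$ for some $\alpha$ and $p\ge1$.*

We leave open whether the additional state in (ii) is needed for some of the remaining references.

## V. Illustrative examples

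We take $m=1$ and consider three references.

*A biased sinusoid.* The reference $2+\sin(10\pi t)$ simulated in [6] has $p=3$. The three states used there cannot be reduced by any nonlinear or time-varying design with bounded gain that tolerates the perturbations (17). The controller (C3) also has three states and needs no gain threshold.

*A drifting frequency.* Let $y_{\rm ref}=\sin\vartheta$ with $\dot\vartheta(t)=2+\sin\sqrt{1+t}$. Since $\ddot\vartheta\to0$, the limit signals are sinusoids, and every frequency $\omega\in[1,3]$ occurs. Thus $p=2$, although the reference is not asymptotic to an element of any $\mathcal R(\alpha)$. Two states suffice for each compact family and three for $\Sigma_{1,r}$.

Here the inputs $u^*$ span an infinite-dimensional space even modulo vanishing signals. To see this, take $\dot y=u+\eta$, $\dot\eta=-\lambda\eta+y$ with $\lambda\in[1,2]$, so that $u^*_\lambda=\dot y_{\rm ref}-\eta^*_\lambda$. If $\sum_lc_l\eta^*_{\lambda_l}\to0$ for distinct $\lambda_l$, then passing to limit signals gives $\sum_lc_l/(\mathrm i\omega+\lambda_l)=0$ on $[1,3]$, so all $c_l$ vanish. Hence no unforced finite-dimensional linear model, even a time-varying one, generates all these inputs asymptotically. The controller (10) succeeds because the vanishing error keeps retuning $\Theta$.

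*A periodic signal.* The reference $\mathrm e^{\sin t}$ is one of its own limit signals and is not a trigonometric polynomial, so $p=\infty$. Given a controller of order $q$, apply Theorem 4.5 to $\dot y=-y+u$ with $N=q+1$. For almost every $M$, every solution with bounded signals and $e(t)\to0$ violates (5). This includes arbitrarily small $M$, for which the system (17) is stable. For this reference, the unbounded sensitivity of a shrinking funnel is therefore shared by every finite-dimensional controller (3) that tracks asymptotically with bounded signals on $\Sigma_{1,1}$.

**Remark 5.1 (Implementation).** The function $\delta$ in (C2) comes from a compactness argument, and we give no explicit convergence rate. Condition (5) concerns the sensitivity along noise-free solutions. Under persistent measurement noise, the adaptive gain $\kappa$ in (C2) and (C3) may drift, and our results make no claim about that case.
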